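# Sharp Wasserstein Rates at the Critical Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data of intrinsic dimension $d$, the convergence rate of the empirical measure in the $\beta$-Hölder metric passes from $n^{-\beta/d}$ to $n^{-1/2}$ at $d=2\beta$, where a logarithmic factor appears. We show that this factor is governed by the geometry of the support. On a two-dimensional set that is self-similar, even in the weak sense of David and Semmes, the Wasserstein rate is exactly one of $(\log n)^{1/2}/\sqrt n$, $(\log n)^{3/4}/\sqrt n$ and $\log n/\sqrt n$. All three occur, and the first characterizes uniform rectifiability. For general $\beta$ we determine the self-similar sets on which chaining is sharp. These results correct the critical case of a bound of Block, Jia, Polyanskiy and Rakhlin, and give matching minimax lower bounds for Generative Adversarial Networks (GANs).

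## 1 Introduction

Guarantees under the manifold hypothesis usually have a common form: the ambient dimension $D$ is replaced by an intrinsic dimension $d$, and no other feature of the support affects the rate. Let $\mathbb P$ be a probability measure on a compact set $S\subset\mathbb R^D$, and let $P_n$ be the empirical measure of $n$ independent samples. We measure error by
$$d_\beta(\mu,\nu)=\sup_{f\in\mathcal F_\beta}\int f\,d(\mu-\nu),$$
where $\mathcal F_\beta$ is the unit Hölder ball. For measures on $S$, the metric $d_1$ is equivalent to the Wasserstein distance $W_1$.

Block et al. (2022) bound $\mathbb E\,d_\beta(P_n,\mathbb P)$ assuming only that the covering numbers satisfy $N(S,\epsilon)\lesssim\epsilon^{-d}$, and apply such bounds to dimension estimation and to GANs. The rate is $n^{-\beta/d}$ for $d>2\beta$ and $n^{-1/2}$ for $d<2\beta$. For $d=2\beta$, their Lemma 15 states the bound $\sqrt{\log n/n}$, and their Theorem 25 transfers it to GANs.

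This is the rate that Ajtai, Komlós and Tusnády (1984), henceforth AKT, found for the unit square. However, the entropy integral diverges logarithmically at $d=2\beta$, so chaining gives only $\log n/\sqrt n$. An example of Kloeckner (2020) shows that the larger rate can occur. The stated bound therefore needs a hypothesis beyond covering numbers. (The dimension estimator of Block et al., analysed for $\beta=1$ and $d\ge3$, is not affected.) We ask what that hypothesis is, and what can happen between the two rates.

The answer involves a second integer invariant, which we call the *rank*. It is the largest $m$ such that some blow-up of $S$ splits as a product $\mathbb R^m\times F$.

**Theorem 1** (Informal version of Theorem 10). *Let $S\subset\mathbb R^D$ be two-dimensional and self-similar, with rank $m\in\{0,1,2\}$. Let $\mathbb P$ have a density with respect to the two-dimensional Hausdorff measure on $S$. Then*
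$$\mathbb E\,W_1(P_n,\mathbb P)\asymp\frac{(\log n)^{1-m/4}}{\sqrt n}.$$

| Support | Rank | $\sqrt n\,\mathbb E W_1(P_n,\mathbb P)$ |
|---|---|---|
| Square, or any uniformly rectifiable set | 2 | $(\log n)^{1/2}$ |
| Interval $\times$ four-corner Cantor set | 1 | $(\log n)^{3/4}$ |
| Sierpiński tetrahedron | 0 | $\log n$ |

To see where the exponents come from, build a Lipschitz test function by adding bumps at $L\asymp\log n$ scales. Each scale contributes about $1/\sqrt n$ times the slope of its bumps.

On a plane, the gradients accumulate like a random walk, so the slopes must be of order $L^{-1/2}$. On a Cantor set, the gradients can be placed in the gaps, and slopes of order one are allowed. On the product of an interval and a Cantor set, we can keep slope one across the gaps if we stretch each bump by $\sqrt L$ along the interval. This divides the number of bumps by $\sqrt L$ and their contribution by $L^{1/4}$. The theorem says that there are no other cases, even for connected sets, which have no gaps to use.

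Our contributions are the following.

- Theorem 10 proves the trichotomy for all two-dimensional Ahlfors regular sets with "big pieces of themselves". In this class the AKT rate holds if and only if the set is uniformly rectifiable.
- Theorem 12 treats every $\beta$. On no Ahlfors regular set can the factor $\sqrt{\log n}$ be lowered. On every such set of rank zero it must be raised to $\log n$. For integer $\beta$, each exponent $1-m/(2d)$ with $0\le m\le d$ occurs.
- Theorem 13 shows that these are the minimax rates of distribution estimation, so no GAN can improve on them.

**Notation.** Balls $B(z,r)$ are open, $\mathcal H^d$ is Hausdorff measure, and $|\cdot|$ is the Euclidean norm on vectors and tensors. The class $\mathcal F_\beta$ consists of the $C^{\lfloor\beta\rfloor}$ functions on $\mathbb R^D$ with $|\nabla^if|\le1$ for $i\le\lfloor\beta\rfloor$. If $\beta\notin\mathbb N$, we also require $\nabla^{\lfloor\beta\rfloor}f$ to be $(\beta-\lfloor\beta\rfloor)$-Hölder with constant one. Using a bounded open neighborhood of $S$ in place of $\mathbb R^D$ changes only constants. The $\epsilon_t$ are independent uniform signs. Constants may depend on $D$, $\beta$ and the support. Those in lower bounds may also depend on $\mathbb P$. Rates are asserted for all large $n$.

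### 1.1 Related Work

**Optimal Matching.** The AKT theorem has been sharpened considerably on smooth two-dimensional spaces; see Ambrosio et al. (2019) and, for the limiting constant of $W_1$ on the square, Huang et al. (2026). Our upper bound uses the ellipsoid method of Talagrand (2014, Chapter 4), in a Fourier form close to that of Bobkov and Ledoux (2021). Our lower bound descends from the multiscale construction of AKT. The exponent $3/4$ and the use of elongated perturbations are familiar from Leighton and Shor (1989), who studied the *longest* edge of a matching in the square. We know of no earlier appearance of this exponent for $W_1$.

**Rates under Low Intrinsic Dimension.** Dudley (1969) and Weed and Bach (2019) relate the polynomial rate to the dimension. The closest work to ours is Kloeckner (2020). He proves the upper bound $\log n/\sqrt n$ at critical smoothness, and shows that it is attained for $\beta=1/2$ on the four-corner Cantor set. Rates for GANs with low-dimensional data are studied by Schreuder et al. (2021), Huang et al. (2022), Chakraborty and Bartlett (2024) and Stéphanovitch et al. (2024). These works do not classify the critical logarithm.

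**Geometric Measure Theory.** Uniform rectifiability and the notion of self-similarity we use are due to David and Semmes (1993, 1997). Lipschitz functions have extra freedom on a measure that carries no divergence-free vector field; this principle underlies the converse to Rademacher's theorem (Alberti and Marchese, 2016; De Philippis and Rindler, 2016). We use the principle but not those theorems. The proof of Lemma 5 adapts the commutator argument for H-measures (Tartar, 1990; Gérard, 1991).

## 2 Preliminaries

### 2.1 Geometry

**Definition 2.** A measure $\nu$ is *$d$-regular* if $C^{-1}r^d\le\nu(B(z,r))\le Cr^d$ for all $z\in\operatorname{supp}\nu$ and $0<r\le1$. Its support $S$ is then called a $d$-regular set, and $\nu$ is comparable to $\mu_S=\mathcal H^d|_S$. Write $\nu_{z,r}(E)=r^{-d}\nu(z+rE)$.

Let $S$ be compact and $d$-regular. A *tangent* of $S$ is a local Hausdorff limit of $(S-z_i)/r_i$, where $z_i\in S$ and $r_i\to0$. A *tangent measure* is a vague limit of $(\mu_S)_{z_i,r_i}$. The *rank* of $S$ is the largest $m$ such that some tangent is a rotation of a set $\mathbb R^m\times F$.

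We use the following standard facts (David and Semmes, 1997; Mattila, 1995, Chapter 14).

- Every sequence $(z_i,r_i)$ as above has a subsequence along which both limits exist. The tangent is the support of the tangent measure, which is $d$-regular at all scales with a uniform constant.
- Tangents and tangent measures form compact families. These families are closed under rescaling about any point of the support.
- If $Z=\mathbb R^m\times F$ is $d$-regular, then $\mu_Z$ is the product of Lebesgue measure and a $(d-m)$-regular measure on $F$. In particular, $m\le d$.

**Definition 3.** A compact $d$-regular set $S$ has *big pieces of itself* (BPI) if there is a constant $\Lambda$ with the following property. For all $z,z'\in S$ and $r,r'\in(0,1]$, there are a compact $A\subset S\cap\bar B(z,r)$ with $\mu_S(A)\ge r^d/\Lambda$ and a map $g:A\to S\cap\bar B(z',r')$ such that $(r/r')g$ is $\Lambda$-bi-Lipschitz.

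For integer $d$, the set is *uniformly rectifiable* if every such ball $\bar B(z,r)$ contains a compact $A\subset S$ with $\mu_S(A)\ge r^d/\Lambda$ that admits a $\Lambda$-bi-Lipschitz map into $\mathbb R^d$.

The *$\ell$-components* of a set $F$ are the classes of points joined by chains in $F$ with steps of length at most $\ell$. The set is *uniformly disconnected* if, for some $C$ and all $\ell>0$, its $\ell$-components have diameter at most $C\ell$.

By a *self-similar set* we mean the attractor of finitely many contracting similarities satisfying the open set condition. Such a set is regular (Hutchinson, 1981). Each ball of radius $r\le1$ centred on it contains a similar copy of it with ratio comparable to $r$, so it is BPI. Uniformly rectifiable sets are also BPI, since two large subsets of a ball in $\mathbb R^d$ have translates with a large intersection. The BPI property is preserved by bi-Lipschitz maps.

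**Lemma 4.** *Let $Z$ be a tangent of a compact $d$-regular set $S$.*

*(a) If $S$ is BPI, then for all $z\in S$ and $r\le1$ there are a compact $A\subset S\cap\bar B(z,r)$ with $\mu_S(A)\ge r^d/\Lambda$ and a map $g:A\to Z\cap\bar B(0,1)$ such that $rg$ is $\Lambda$-bi-Lipschitz. If $S$ is self-similar, then $Z$ contains a similar copy of $S$.*

*(b) If $d=2$, the rank of $S$ is $m\ge1$, and $Z=\mathbb R^m\times F$, then $F$ is uniformly disconnected.*

For example, the Sierpiński tetrahedron is self-similar, two-dimensional, connected and not contained in a plane. By Lemma 4, its rank is zero.

The next lemma replaces the gaps of a Cantor set. It says that on a set of rank zero, the average of a $k$th derivative can be moved in any direction by a local perturbation.

**Lemma 5.** *Let $S$ be compact and $d$-regular with rank zero, and let $k\in\mathbb N$. There are $c,r_*>0$ with the following property. For every $z\in S$, $r\le r_*$ and symmetric $k$-tensor $T$ with $|T|=1$, there is $v\in C_c^\infty(B(0,1))$ such that*
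$$\max_{i\le k+1}\|\nabla^iv\|_\infty\le1\qquad\text{and}\qquad\int\langle T,\nabla^kv\rangle\,d(\mu_S)_{z,r}\le-c.$$

Both lemmas are proved in Appendix A.

### 2.2 Hölder Classes and their Complexity

From now on $d=2\beta$. Our upper bound shows that each Euclidean factor of the support lowers the exponent of the logarithm by $1/(2d)$.

**Proposition 6.** *Let $0\le m\le d$ be an integer, with $m=0$ if $\beta\notin\mathbb N$. Let $F\subset\mathbb R^{D-m}$ satisfy $N(F,\epsilon)\le C_1\epsilon^{-(d-m)}$ for $\epsilon\le1$. Then for all $z_1,\dots,z_n\in[-1,1]^m\times F$,*
$$\mathbb E\sup_{f\in\mathcal F_\beta}\sum_{t=1}^n\epsilon_tf(z_t)\le C\sqrt n\,(\log2n)^{1-m/(2d)},$$
*where $C$ depends only on $C_1,\beta,D$.*

The proof is in Appendix B. For the lower bounds, let $\beta=k$ be an integer. Fix a probability measure $\sigma$ and a norm $\|\cdot\|_*$ on $\mathbb R^D$.

**Definition 7.** A function $u$ is *$\ell$-adapted* to an open set $R$ if $u\in C_c^\infty(R)$, $|\nabla^iu|\le\ell^{k-i}$ for $0\le i\le k$, and $\nabla^ku$ is $\ell^{-1}$-Lipschitz with respect to $\|\cdot\|_*$.

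A *$K$-system at scale $\ell$* is a family of $N$ disjoint open *cells* $R$, each with an $\ell$-adapted function $u_R$, such that
$$\operatorname{diam}_*R\le K\ell,\qquad K^{-1}\le N\sigma(R)\le K,\qquad\int u_R^2\,d\sigma\ge K^{-1}\ell^{2k}\sigma(R).$$

**Proposition 8.** *For each $K\ge1$ there are $q,\eta,c_0\in(0,1)$ and $N_0$, depending only on $K$, for which the following holds. Suppose $\sigma$ has $K$-systems at the scales $\ell_j=\ell_0q^j$, $1\le j\le L$, where $\ell_0\le1$, with $N_j\ge N_0$ cells. Let $a\in(0,1]$, and assume one of the following.*

*(I) Every cell satisfies $a^2\int|\nabla^ku_R|^2d\sigma\le\sigma(R)/L$.*

*(II) We have $a=1$, and for every cell $R$ and unit symmetric $k$-tensor $T$, some function $v$ adapted to $R$ satisfies $\int\langle T,\nabla^kv\rangle\,d\sigma\le-\sigma(R)/K$.*

*If $\mathbb P\ge\kappa\sigma|_A$ with $\sigma(A)\ge1-\eta$, and $n\ge(\sum_jN_j)^7$, then*
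$$\sqrt n\,\mathbb E\,d_k(P_n,\mathbb P)\ge c_0\sqrt\kappa\,aL\min_j\ell_j^k\sqrt{N_j}-C,$$
*where $C$ is an absolute constant.*

The proof, in Appendix C, builds a tree of test functions one scale at a time. The size of each step is proportional to $1-|\nabla^kf|^2$, which keeps every function in $\mathcal F_k$. The potential $-\int\log(1-|\nabla^kf|^2)\,d\sigma$ shows that the steps are often large.

## 3 Rates at the Critical Dimension

Three choices of cells in Proposition 8 give three lower bounds.

**Proposition 9.** *Let $k\in\mathbb N$ and $d=2k$. Let $Z$ be a $d$-regular set, and let $\mathbb P$ be a probability measure that is not singular with respect to $\mu_Z$. Then $\sqrt n\,\mathbb E\,d_k(P_n,\mathbb P)\ge c(\log n)^\gamma$, where we may take*

*(a) $\gamma=1/2$ in all cases;*

*(b) $\gamma=1$ if $Z$ is compact and has rank zero;*

*(c) $\gamma=1-m/(2d)$ if $Z=\mathbb R^m\times F$ with $F$ uniformly disconnected.*

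We can now state the main result.

**Theorem 10.** *Let $S\subset\mathbb R^D$ be a compact $2$-regular BPI set of rank $m$. Every probability measure $\mathbb P$ on $S$ satisfies*
$$\mathbb E\,W_1(P_n,\mathbb P)\le C\,\frac{(\log n)^{1-m/4}}{\sqrt n},$$
*with $C$ depending only on $S$. If $\mathbb P$ is not singular with respect to $\mu_S$, the reverse inequality holds with a constant $c>0$. Moreover, $m=2$ if and only if $S$ is uniformly rectifiable.*

The proof compares $S$ with a tangent $\mathbb R^m\times F$. A single big piece suffices to transfer the lower bound. To transfer the upper bound we exhaust $S$ by big pieces. The costs form a geometric series because, in dimension two, the squared diameter of a cube is comparable to its measure. Details for this section are in Appendix D.

Block et al. read the dimension from the polynomial decay of the two-sample distance. In dimension two, the next term of the same statistic gives the rank. We do not suggest that this is practical, given the $\log\log n$ below.

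**Corollary 11.** *Let $S$ be as in Theorem 10, let $\mathbb P$ be a probability measure on $S$ that is not singular with respect to $\mu_S$, and let $P_n'$ be an independent copy of $P_n$. Then, in probability,*
$$4-\frac{4\log\big(\sqrt n\,W_1(P_n,P_n')\big)}{\log\log n}\longrightarrow m.$$

*Proof.* By Jensen's inequality and the triangle inequality, $\mathbb EW_1(P_n,P_n')$ lies between $\mathbb EW_1(P_n,\mathbb P)$ and twice that value. Changing one sample changes $W_1(P_n,P_n')$ by at most $\operatorname{diam}(S)/n$. By the Efron–Stein inequality its variance is $O(1/n)$, which is negligible compared with its squared mean. ∎

For general smoothness we have the following.

**Theorem 12.** *Let $d=2\beta>0$, let $S$ be compact and $d$-regular, and let $\mathbb P$ be a probability measure on $S$ with $\mathbb P\ge w\mu_S$ for some $w>0$. Put $\mathcal E_n=\sqrt n\,\mathbb E\,d_\beta(P_n,\mathbb P)$.*

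*(a) In all cases, $c\sqrt{\log n}\le\mathcal E_n\le C\log n$.*

*(b) If $\beta\notin\mathbb N$ or $S$ has rank zero, then $\mathcal E_n\asymp\log n$.*

*(c) If $\beta\in\mathbb N$ and $S=[0,1]^m\times F$, where $F$ is $(d-m)$-regular and uniformly disconnected, then $\mathcal E_n\asymp(\log n)^{1-m/(2d)}$.*

*(d) If $\beta\in\mathbb N$ and $S$ is self-similar of rank $m$, then $\mathcal E_n\le C(\log n)^{1-m/(2d)}$.*

*The upper bounds hold uniformly over all probability measures on $S$.*

Thus, on a self-similar set, chaining is sharp exactly when the hypothesis of (b) holds. The non-integer case of (b) is a standard bump construction, included for completeness.

On a compact smooth manifold the critical factor depends on the parity of $d$. It is $\log n$ for odd $d$, by (b). It is $\sqrt{\log n}$ for even $d$, by (a) and Proposition 6 applied with $m=d$ in finitely many charts.

We leave two questions open. The first is the exact exponent for arbitrary self-similar sets of positive rank when $\beta\ge2$. The second is whether, without the BPI assumption, a $2$-regular set with no planar tangent must have exponent at least $3/4$.

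## 4 Application to GANs

Given a class $\mathcal P$ of distributions, the Hölder GAN is a minimizer $\widehat\mu\in\operatorname{argmin}_{\mu\in\mathcal P}d_\beta(\mu,P_n)$. The triangle inequality gives
$$d_\beta(\widehat\mu,\mathbb P)\le\inf_{\mu\in\mathcal P}d_\beta(\mu,\mathbb P)+2d_\beta(P_n,\mathbb P).$$
Our upper bounds therefore control its statistical error. The next result shows that they cannot be improved by changing the estimator, even if the support is known.

**Theorem 13.** *Let $(\beta,S)$ be as in Theorem 10, with $\beta=1$, or as in part (b) or (c) of Theorem 12. Let $\gamma$ be the exponent of the logarithm given there. Then*
$$\inf_{\widehat\mu}\sup_{\mathbb P}\mathbb E\,d_\beta(\widehat\mu,\mathbb P)\asymp\frac{(\log n)^\gamma}{\sqrt n},$$
*where the infimum is over all estimators based on $n$ samples and the supremum is over all probability measures on $S$.*

The proof is in Appendix E. In particular, no estimator achieves $\sqrt{\log n/n}$ under the covering hypothesis of Block et al. (2022, Theorem 25), even for the Wasserstein loss with no noise or contamination. Among BPI supports of dimension two, that rate is achievable exactly for the uniformly rectifiable ones.

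## A Proofs from Section 2.1

*Proof of Lemma 4.* (a) Let $(S-z_i)/r_i\to Z$. Apply the BPI property to $\bar B(z,r)$ and $\bar B(z_i,r_i)$ to obtain maps $g_i:A_i\to S$. The graphs of $(g_i-z_i)/r_i$ lie in a fixed compact set, so a subsequence converges in Hausdorff distance.

The bi-Lipschitz inequalities pass to the limit, which is therefore the graph of a map $g:A\to Z\cap\bar B(0,1)$ with $rg$ being $\Lambda$-bi-Lipschitz. Every neighborhood of $A$ eventually contains $A_i$, so $\mu_S(A)\ge r^d/\Lambda$.

If $S$ is self-similar, each set $(S-z_i)/r_i$ contains a similar copy of $S$ in $\bar B(0,1)$ with ratio bounded below. A subsequence of these copies converges to a similar copy inside $Z$.

(b) If $m=2$, then $F$ is $0$-regular at all scales, hence finite and uniformly disconnected. Let $m=1$, and suppose that $F$ is not uniformly disconnected. For each $i$ there are $\ell_i>0$ and an $\ell_i$-chain that starts at some $y_i\in F$ and leaves $B(y_i,i\ell_i)$. Stop the chain when it first leaves this ball.

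Along a subsequence, $(F-y_i)/(i\ell_i)$ converges to a $1$-regular set $F'$, and the rescaled chains converge to a continuum in $F'$ of diameter at least one. A continuum of finite $\mathcal H^1$ measure is arcwise connected (Falconer, 1985, Lemma 3.12), so $F'$ contains a rectifiable arc $\Gamma$.

At $\mathcal H^1$-almost every $y\in\Gamma$, the arc has a tangent line and $\mathcal H^1((F'\setminus\Gamma)\cap B(y,r))=o(r)$. By lower regularity, $(F'-y)/r$ converges to that line as $r\to0$. Since $\mathbb R\times F'$ is a tangent of $S$, so is a plane. This contradicts $m=1$. ∎

*Proof of Lemma 5.* Suppose that the lemma fails. Replacing $v$ by $-v$ and using compactness, we find a tangent measure $\nu$ and a unit symmetric tensor $T$ with $\int\langle T,\nabla^kv\rangle\,d\nu=0$ for all $v\in C_c^\infty(B(0,1))$. Thus some tangent measure satisfies
$$p(\partial)\nu=0\quad\text{in }B(0,1)\tag{1}$$
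for a nonzero homogeneous polynomial $p$. Among all such pairs $(\nu,p)$, choose one for which the degree $s$ of $p$ is least. Blowing up at the origin, we may assume that $p(\partial)\nu=0$ on all of $\mathbb R^D$.

Clearly $s\ne0$. If $s=1$, then $\nu$ is invariant under translations along a line, which contradicts rank zero. So $s\ge2$. Write $p_i=\partial p/\partial\xi_i$, with coordinates labelled so that $p_1\ne0$. We will find a tangent measure satisfying (1) with $p_1$ in place of $p$, which is a contradiction.

Fix $\psi\in C_c^\infty(B(0,1))$. For $r\le1$ put
$$U(z)=r^{-d}\int\psi\Big(\frac{z-y}r\Big)d\nu(y),$$
and define a vector measure $J^r$ by
$$J_i^r=r^{2s-2+d-D}\,\big(p_i(\partial)U\big)\big(p_1(\partial)U\big)\,dz.$$
We have $p(\partial)U=0$ and $|\nabla^jU|\le C_jr^{-j}$. Also, $U$ vanishes outside the $r$-neighborhood $S_r$ of $\operatorname{supp}\nu$. Consequently,
$$|J^r|\le Cr^{d-D}\mathbf 1_{S_r}dz\le Cr^{-D}\nu(B(z,2r))\,dz.\tag{2}$$
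The right side converges vaguely to a multiple of $\nu$. Hence every vague limit of $J^r$ as $r\to0$ has the form $b\nu$, where $b$ is a bounded vector field.

For $\chi\in C_c^\infty(\mathbb R^D)$, integration by parts gives
$$\int p(\partial)(\chi U)\;p_1(\partial)U\,dz=(-1)^s\int\chi U\;p_1(\partial)p(\partial)U\,dz=0.$$
By Leibniz's rule, $p(\partial)(\chi U)=\sum_i(\partial_i\chi)\,p_i(\partial)U+O(r^{2-s})$. The error is supported in $S_r\cap\operatorname{supp}\chi$, which has volume $O(r^{D-d})$ by (2). Therefore $\int\nabla\chi\cdot dJ^r=O(r)$, and $\operatorname{div}(b\nu)=0$.

Suppose $b$ has a $\nu$-Lebesgue point $z$ with $b(z)\ne0$. Blowing up at $z$ gives a tangent measure $\nu'$ with $b(z)\cdot\nabla\nu'=0$, which contradicts rank zero. So every limit vanishes. Since $J_1^r\ge0$, we conclude that $J_1^r(B(0,2))\to0$.

Now $U(y+rw)=(\psi*\nu_{y,r})(w)$. By Fubini's theorem and upper regularity,
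$$\int_{B(0,1)}\int_{B(0,1)}\big|p_1(\partial)(\psi*\nu_{y,r})(w)\big|^2dw\,d\nu(y)\le CJ_1^r(B(0,2))\to0.$$
Choose $y_r\in\operatorname{supp}\nu$ along which the inner integral tends to zero. A subsequential limit $\nu_\psi$ of $\nu_{y_r,r}$ is a tangent measure with $\psi*p_1(\partial)\nu_\psi=0$ in $B(0,1)$.

Finally, let $\psi$ run through an approximate identity, and take a subsequential limit of the measures $\nu_\psi$. This limit satisfies (1) with $p_1$, as required. ∎

## B Proof of Proposition 6

Let $J=\lceil d^{-1}\log_22n\rceil$, so that $2^{-J\beta}\le n^{-1/2}$. Write $z_t=(x_t,y_t)$ and $\rho=n^{-1}\sum_t\delta_{y_t}$. We use Fourier series in $x$ and piecewise polynomials in $y$, as in Alpert (1993), orthogonalized with respect to $\rho$.

**Truncation in $x$.** Multiply $f\in\mathcal F_\beta$ by a fixed cutoff in $x$ that equals one on $[-1,1]^m$, and regard the result as periodic in $x$. Let $e_\xi$, $\xi\in\mathbb Z^m$, be the characters of this torus, which we equip with its Haar probability measure.

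Apply the Fourier multiplier $\zeta(2^{-J}\xi)$, where $\zeta$ is smooth, equals one near $0$, and is supported in the unit ball. The resulting function $g$ lies in $C\mathcal F_\beta$, has frequencies $|\xi|\le2^J$, and satisfies $|f(z_t)-g(z_t)|\le C2^{-J\beta}$. If $m=0$, simply take $g=f$.

**Truncation in $y$.** Let $V_j\subset L^2(\rho)$ consist of the functions that agree, on each dyadic cube of side $2^{-j}$, with a polynomial of degree less than $\beta$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. These spaces increase with $j$, and $\dim V_j\le C2^{j(d-m)}$. By Taylor's theorem,
$$\|(1-\Pi_j)g(x,\cdot)\|_{L^2(\rho)}\le C2^{-j\beta}\quad\text{for every }x.\tag{3}$$

We also need a bound at the points $z_t$. For a dyadic cube $Q$ of side $2^{-J}$, let $\Gamma_Q$ be the sum of squares of an orthonormal basis for the polynomials of degree less than $\beta$ in $L^2(\rho|_Q)$. Then $\int_Q\Gamma_Q\,d\rho\le C$.

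On $Q$, the function $g(x_t,\cdot)$ is such a polynomial plus a remainder bounded by $C2^{-J\beta}$. If $y_t\in Q$, the Cauchy–Schwarz inequality therefore gives
$$|(g-\Pi_Jg)(z_t)|\le C2^{-J\beta}\Big(1+\sqrt{\rho(Q)\Gamma_Q(y_t)}\Big).$$
The average of $\rho(Q)\Gamma_Q(y_t)$ over $t$ is at most $C\sum_Q\rho(Q)=C$. Hence $\sum_t|(f-\Pi_Jg)(z_t)|\le C\sqrt n$, and it remains to control $\Pi_Jg$.

**An ellipsoid.** Choose an orthonormal basis $(h_\alpha)$ of $V_J$ by successively extending bases of $V_0\subset V_1\subset\cdots\subset V_J$. Let $j(\alpha)$ be the stage at which $h_\alpha$ is added. Write
$$\Pi_Jg=\sum_{|\xi|\le2^J}\sum_\alpha a_{\xi\alpha}\,e_\xi(x)h_\alpha(y).$$
The coefficients satisfy
$$\sum_{\xi,\alpha}(1+|\xi|)^d|a_{\xi\alpha}|^2\le C,\qquad\sum_{\xi,\ j(\alpha)=j}2^{jd}|a_{\xi\alpha}|^2\le C\quad(0\le j\le J).$$
The first bound follows from Bessel's inequality, since the $x$-derivatives of $g$ up to order $\beta=d/2$ are bounded. (For $m=0$ it uses only that $g$ is bounded.) The second follows from (3). Together they give $\sum w_{\xi\alpha}|a_{\xi\alpha}|^2\le C$, where
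$$w_{\xi\alpha}=(1+|\xi|)^d+2^{j(\alpha)d}/J.$$

By our choice of $\rho$, we have $\mathbb E|\sum_t\epsilon_te_\xi(x_t)h_\alpha(y_t)|^2=n$ for all $\xi,\alpha$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sup_f\sum_t\epsilon_t\,\Pi_Jg(z_t)\le C\sqrt{n\Sigma},\qquad\Sigma=\sum_{|\xi|\le2^J}\sum_\alpha w_{\xi\alpha}^{-1}.$$

If $m<d$, then $\sum_{\xi\in\mathbb Z^m}((1+|\xi|)^d+s^d)^{-1}\le Cs^{m-d}$ for every $s>0$. Taking $s=2^jJ^{-1/d}$, we get
$$\Sigma\le C\sum_{j=0}^J2^{j(d-m)}\big(2^jJ^{-1/d}\big)^{m-d}\le CJ^{2-m/d}.$$
If $m=d$, then $\dim V_J\le C$, and $\Sigma\le C\sum_{|\xi|\le2^J}(1+|\xi|)^{-d}\le CJ$. In both cases $\sqrt\Sigma\le CJ^{1-m/(2d)}$. ∎

## C Proof of Proposition 8

We use the following form of Sudakov's minoration (Talagrand, 2014, Proposition 2.4.9). There is an absolute constant $c_*\in(0,1)$ with the following property. Let $W$ be the isonormal Gaussian process on a Hilbert space. Let $t_1,\dots,t_M$ have mutual distances at least $s$, and let $H_i$ be a finite nonempty set within distance $c_*s$ of $t_i$. Then
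$$\mathbb E\max_{\bigcup_iH_i}W\ge c_*s\sqrt{\log M}+\min_i\mathbb E\max_{H_i}W.\tag{4}$$
Set
$$\theta=\frac1{160K},\quad b=\frac1{3K^2},\quad\eta=\frac{b^2}8,\quad N_0=\frac{16}b,\quad q=\min\Big\{\frac1{48K^2},\frac{c_*b}2\Big\}.$$

**Step 1: the tree.** Start with $f_0=0$. Given $f_j$, write $p_j=\nabla^kf_j$ and $h_j=1-|p_j|^2$. We maintain the following bounds on all of $\mathbb R^D$:
$$h_j>0,\qquad\|Dp_j\|\le h_j/\ell_j.\tag{5}$$
Here the operator norm of the derivative is taken with $\|\cdot\|_*$ on the domain.

Suppose that $f_{j-1}$ satisfies (5), and abbreviate $p=p_{j-1}$ and $h=h_{j-1}$. In each cell $R$ at scale $\ell_j$, fix a point, and let $T_R$ and $h_R$ be the values of $p$ and $h$ there. By (5), $p$ is $\ell_{j-1}^{-1}$-Lipschitz and $\log h$ is $2\ell_{j-1}^{-1}$-Lipschitz. Thus, on $R$,
$$|p-T_R|\le Kq,\qquad e^{-2Kq}\le h/h_R\le e^{2Kq}<1.05.\tag{6}$$

Call $R$ *active* if $|T_R|\le1/2$. The children of $f_{j-1}$ are the functions
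$$f_j=f_{j-1}+\theta\sum_Rh_Rw_R,$$
where $w_R$ is chosen as follows.

- On an inactive cell, $w_R=0$ in case (I). In case (II), $w_R$ is a fixed function $v$ supplied by the hypothesis for $T=T_R/|T_R|$.
- On an active cell, $w_R=s_Rau_R$ with $s_R=\pm1$. We allow only those sign vectors for which
$$\sum_{R\text{ active}}s_R\int\frac{h_R}h\langle p,\nabla^ku_R\rangle\,d\sigma\le0.\tag{7}$$

The left side of (7) is odd in the signs, so at least half of all sign vectors are allowed.

Put $\Delta=p_j-p$. The cells are disjoint, so (6) gives $|\Delta|\le2\theta h$ and $\|D\Delta\|\le2\theta h/\ell_j$. Hence
$$|h_j-h|\le3|\Delta|\le h/2,\qquad\|Dp_j\|\le(q+2\theta)h/\ell_j\le h_j/\ell_j.$$
This proves (5) for $f_j$. In particular, $|\nabla^kf_j|<1$. For $i<k$ we have $|\nabla^if_j|\le\theta\sum_{l\ge1}\ell_l^{k-i}\le1$. So every function in the tree lies in $\mathcal F_k$.

**Step 2: many cells are active.** Fix a branch $f_0,\dots,f_L$. Let $\alpha_j$ be the fraction of cells at scale $\ell_j$ that are active, and let $\Psi_j=-\int\log h_j\,d\sigma\ge0$.

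Apply the inequality $-\log(1-t)\le t+t^2$, valid for $|t|\le1/2$, with $t=(h-h_j)/h$. This gives
$$\log h-\log h_j\le\frac{2\langle p,\Delta\rangle}h+\frac{10|\Delta|^2}{h^2}.$$
Integrating, we obtain
$$\Psi_j-\Psi_{j-1}\le\sum_R\int\Big(2\theta\frac{h_R}h\langle p,\nabla^kw_R\rangle+40\theta^2|\nabla^kw_R|^2\Big)d\sigma.\tag{8}$$
By (7), the linear terms of the active cells have a nonpositive sum.

In case (I), it follows that $\Psi_j-\Psi_{j-1}\le40\theta^2/L$, so $\Psi_j\le40\theta^2$ for all $j$. On an inactive cell, (6) gives $h\le1.05\cdot\frac34$, so $-\log h\ge1/5$. Therefore
$$\frac{1-\alpha_j}{5K}\le\Psi_{j-1}\le40\theta^2,$$
and $\alpha_j\ge1/2$ for every $j$.

In case (II), note that (6) gives $|(h_R/h)p-T_R|\le4Kq\le1/(12K)$. Also, $40\theta^2=\theta/(4K)$. An inactive cell therefore contributes to (8) at most
$$\Big[2\theta\Big(-\frac1{2K}+\frac1{12K}\Big)+\frac\theta{4K}\Big]\sigma(R)\le-\frac{\theta\,\sigma(R)}{2K}.$$
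It follows that
$$\Psi_j-\Psi_{j-1}\le\frac\theta4\alpha_j-\frac\theta{2K^2}(1-\alpha_j).$$
Summing, and using $\Psi_L\ge0=\Psi_0$, we find that $L^{-1}\sum_j\alpha_j\ge2/(K^2+2)\ge2b$.

In either case, **every branch has at least $bL$ indices $j$ with $\alpha_j\ge b$.** Call the corresponding nodes $f_{j-1}$ *rich*.

**Step 3: the Gaussian supremum.** Put $\delta_j=\theta a\ell_j^k$. Consider a rich node $f_{j-1}$, which has $M\ge bN_j$ active cells and at least $2^{M-1}$ allowed sign vectors. A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ vectors. We can therefore select at least $e^{M/8}/2\ge e^{bN_j/16}$ children whose signs differ pairwise on more than $M/4$ cells.

Since $h_R\ge3/4$ on active cells, any two selected children $f,f'$ satisfy
$$\|f-f'\|_{L^2(\sigma)}^2\ge\frac{bN_j}4\cdot\frac94\cdot\frac{\delta_j^2}{K^2N_j}=\frac{27}{16}b^2\delta_j^2,\qquad\|f-f'\|_\infty\le2\delta_j.$$
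Restricting to $A$ lowers the squared distance by at most $4\eta\delta_j^2=b^2\delta_j^2/2$. So the selected children are $b\delta_j$-separated in $L^2(\sigma|_A)$. Every descendant of a child lies within $\sum_{l>j}\delta_l\le2q\delta_j\le c_*b\delta_j$ of it in the supremum norm.

Keep the selected children at rich nodes, and one child at every other node. Let $\mathcal G$ be the set of leaves of the resulting tree. Apply (4) at each rich node, starting at the root and always passing to a child that attains the minimum. By Step 2, the isonormal process $W$ on $L^2(\sigma|_A)$ satisfies
$$\mathbb E\max_{\mathcal G}W\ge bL\min_jc_*b\delta_j\sqrt{bN_j/16}=c_0\,aL\min_j\ell_j^k\sqrt{N_j},\tag{9}$$
where $c_0=c_*\theta b^{5/2}/4$.

**Step 4: the empirical process.** Let $W'$ be the isonormal process on $L^2(\mathbb P)$, and put $G(f)=W'(f)-W'(1)\int f\,d\mathbb P$. Since $\mathbb P\ge\kappa\sigma|_A$ and $|f|\le1$ on $\mathcal G$, the Sudakov–Fernique inequality gives
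$$\mathbb E\max_{\mathcal G}G\ge\sqrt\kappa\,\mathbb E\max_{\mathcal G}W-1.$$

The process $G$ has the same mean and covariance as $\sqrt n\int f\,d(P_n-\mathbb P)$. We compare their maxima by Lindeberg's method, as in Chatterjee (2005). Let $N=\sum_jN_j$, so that $|\mathcal G|\le2^N$. The function
$$\Phi(x)=N^{-1}\log\sum_{f\in\mathcal G}e^{Nx_f}$$
is within $1$ of $\max_fx_f$, and satisfies $|D^3\Phi(x)[y,y,y]|\le8N^2\|y\|_\infty^3$.

The centred summands of the empirical process have supremum norm at most $2$, and $\mathbb E\max_{\mathcal G}|G|^3\le CN^{3/2}$. Replace the $n$ summands one at a time by independent copies of $G$, and expand $\Phi$ to third order. The two expected maxima differ by at most $2+CN^{7/2}n^{-1/2}$. This is bounded because $n\ge N^7$. Since $\mathcal G\subset\mathcal F_k$, the proposition follows from (9). ∎

## D Proofs from Section 3

*Proof of Proposition 9.* There are $\kappa>0$ and a Borel set $A\subset Z$ of positive measure with $\mathbb P\ge\kappa\mu_Z|_A$. Let $z_0$ be a density point of $A$. For a small $r_0\le1$, apply the map $z\mapsto(z-z_0)/r_0$, which replaces $\mu_Z$ by $\nu=(\mu_Z)_{z_0,r_0}$. A lower bound in the new coordinates implies one in the old, with the loss of a factor $r_0^k$.

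Below, $\sigma$ is the normalized restriction of $\nu$ to a ball or box of unit size. The constant $K$ will depend on $Z$ and $k$, but not on $z_0$, $r_0$ or $L$. We may therefore choose $r_0$ after $K$, so that the rescaled set $A$ has $\sigma$-measure at least $1-\eta$.

(a) Restrict $\nu$ to $B(0,1)$ and use the Euclidean norm. For $\ell\le1/4$, take a maximal $2\ell$-separated subset of $\operatorname{supp}\nu\cap B(0,1/2)$. The cells are the balls $R=B(z,\ell)$ about its points. There are $N\asymp\ell^{-d}$ of them.

Let $u_R=\ell^k\chi((\cdot-z)/\ell)$. Here $\chi\in C_c^\infty(B(0,1))$ is a fixed function that equals a positive constant on $B(0,1/2)$ and has all derivatives up to order $k+1$ bounded by one. By regularity, this is a $K$-system, and $\ell^k\sqrt N\asymp1$.

Condition (I) holds with $a=L^{-1/2}$. Take $\ell_0$ to be a small constant, so that $N_j\ge N_0$. Take $L=\lfloor c\log n\rfloor$ with $c$ small, so that $(\sum_jN_j)^7\le n$. Proposition 8 gives the lower bound $c\sqrt L-C$.

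(b) Use the same cells, with $r_0\le r_*$. After enlarging $K$, the functions $\ell^kv((\cdot-z)/\ell)$ from Lemma 5 verify condition (II). Proposition 8 gives $cL-C$.

(c) Now $\nu$ is the product of Lebesgue measure and a $(d-m)$-regular measure $\rho$ on the rescaled set $F$. Restrict it to $[-1,1]^m\times B(0,1)$. Put
$$\lambda=L^{1/d},\qquad\|(x,y)\|_*=|(x/\lambda,y)|,\qquad\ell_0=c_1/\lambda,$$
where $c_1$ is a small constant.

For $\ell\le\ell_0$, the cells are the sets $I\times Q^{2\ell}$. Here $I$ ranges over the open cubes of the grid of mesh $\lambda\ell$ that lie in $[-1,1]^m$. The set $Q$ ranges over the $4\ell$-components of $F$ that meet $B(0,1/2)$, and $Q^s$ is its open $s$-neighborhood.

The cells are disjoint, and $F\cap Q^{2\ell}=Q$. Each $Q$ contains $F\cap B(y,4\ell)$ for $y\in Q$ and has diameter at most $C\ell$. Thus $\rho(Q)\asymp\ell^{d-m}$, the cells have $\|\cdot\|_*$-diameter at most $C\ell$, and their number is $N\asymp\lambda^{-m}\ell^{-d}$.

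Let $\phi_Q$ be the convolution of $\mathbf 1_{Q^\ell}$ with a smooth mollifier of radius $\ell/2$. It equals one near $Q$, has compact support in $Q^{2\ell}$, and satisfies $|\nabla^i\phi_Q|\le C_i\ell^{-i}$. Let $x_I$ be the centre of $I$, and let $\chi$ be a fixed nonzero smooth bump on $(-\frac12,\frac12)^m$. For a small constant $c_2$, the functions
$$u_R(x,y)=c_2\,\ell^k\,\chi\Big(\frac{x-x_I}{\lambda\ell}\Big)\phi_Q(y)$$
are $\ell$-adapted and form a $K$-system.

On the support of $\sigma$, every derivative of $u_R$ that involves $y$ vanishes. So $|\nabla^ku_R|\le\lambda^{-k}=L^{-1/2}$ there, and (I) holds with $a=1$.

For small $c_1$ we have $N_j\ge N_0$. Also $\sum_jN_j\le CLq^{-dL}$, so we may again take $L=\lfloor c\log n\rfloor$. Since $\ell_j^k\sqrt{N_j}\asymp\lambda^{-m/2}$, Proposition 8 gives $cL^{1-m/(2d)}-C$. ∎

*Proof of Theorem 10.* Fix a tangent $Z=\mathbb R^m\times F$, rotating coordinates if necessary, and put $\gamma=1-m/4$.

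**Upper bound.** We use dyadic cubes on $S$ (Hytönen and Kairema, 2012, Theorem 2.2). There are $\delta\in(0,1)$ and nested finite Borel partitions $\mathcal D_0,\mathcal D_1,\dots$ of $S$ with the following property. Each $Q\in\mathcal D_j$ has a point $z_Q\in S$ such that
$$S\cap B(z_Q,\ell(Q)/C)\subset Q\subset B(z_Q,C\ell(Q)),\qquad\ell(Q)=\delta^j.$$
In particular, $\mu_S(Q)\asymp\ell(Q)^2$.

By Lemma 4(a), each $Q$ contains a compact set $A_Q$ with $\mu_S(A_Q)\ge c_3\mu_S(Q)$. There is also a map $g_Q:A_Q\to Z\cap\bar B(0,1)$ such that $\ell(Q)g_Q$ is $C$-bi-Lipschitz.

Call the maximal subcubes of $Q$ that are disjoint from $A_Q$ the *successors* of $Q$. They partition $Q\setminus A_Q$, because $A_Q$ is closed. The dyadic parent of a successor $Q'$ contains a point $y_{Q'}\in A_Q$. Fix $C_2\ge\operatorname{diam}S$ such that $|z-y_{Q'}|\le C_2\ell(Q')$ for all successors $Q'$ and all $z\in Q'$. Let $\pi_Q:Q\to A_Q$ be the identity on $A_Q$ and equal $y_{Q'}$ on each $Q'$.

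Fix $z_1,\dots,z_n\in S$, and let $n_Q$ be the number of these points in $Q$. Define
$$\mathcal R(Q)=\mathbb E\sup\Big\{\sum_{t:z_t\in Q}\epsilon_tf(z_t):\ f\text{ is 1-Lipschitz and }|f|\le C_2\ell(Q)\text{ on }Q\Big\}.$$
On $Q$ we can write
$$f=f\circ\pi_Q+\sum_{Q'}\mathbf 1_{Q'}\,\big(f-f(y_{Q'})\big).$$
The function $f-f(y_{Q'})$ is admissible in the definition of $\mathcal R(Q')$.

For the first term, $\ell(Q)^{-1}f\circ g_Q^{-1}$ extends to a function on $\mathbb R^D$ with supremum norm and Lipschitz constant at most $C$. This extension is a uniform limit of elements of $C\mathcal F_1$. Proposition 6, applied to the points $g_Q(\pi_Qz_t)$, therefore gives
$$\mathcal R(Q)\le C\ell(Q)\sqrt{n_Q}\,(\log2n)^\gamma+\sum_{Q'}\mathcal R(Q').$$

Iterate this inequality, starting from $\mathcal D_0$. The cubes reached after $i$ iterations are disjoint and have total measure at most $(1-c_3)^i\mu_S(S)$. By the Cauchy–Schwarz inequality, they satisfy
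$$\sum_Q\ell(Q)\sqrt{n_Q}\le C(1-c_3)^{i/2}\sqrt n.$$
They also satisfy $\sum_Q\mathcal R(Q)\le C_2n\delta^i$, which tends to zero. Summing the geometric series, we get
$$\sum_{Q\in\mathcal D_0}\mathcal R(Q)\le C\sqrt n\,(\log2n)^\gamma.$$
Kantorovich duality and symmetrization now give the upper bound.

**Lower bound.** If $m=0$, apply Proposition 9(b) and $W_1\ge d_1$. Suppose that $m\ge1$. By Lemma 4(b), $F$ is uniformly disconnected.

We have $\mathbb P\ge\kappa\mu_S|_{A_0}$ for some $\kappa>0$ and some set $A_0$ of positive measure. Apply Lemma 4(a) to a sufficiently small ball about a density point of $A_0$. The resulting piece $A$ meets $A_0$ in positive measure.

Extend the bi-Lipschitz map $g:A\to Z$ to a Lipschitz map $\tilde g:\mathbb R^D\to\mathbb R^D$. Then $\tilde g_\#\mathbb P$ is not singular with respect to $\mu_Z$, and
$$d_1(\tilde g_\#P_n,\tilde g_\#\mathbb P)\le\operatorname{Lip}(\tilde g)\,W_1(P_n,\mathbb P).$$
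Proposition 9(c) gives the lower bound.

**Rectifiability.** If $m=2$, then $Z$ is a finite union of parallel planes. Restricting each map in Lemma 4(a) to the preimage of one plane shows that $S$ is uniformly rectifiable.

Conversely, if $S$ is uniformly rectifiable, then the maps $g_Q$ exist with $Z=\mathbb R^2$. The proof of the upper bound then gives the exponent $1/2$. By the lower bound, $m=2$. ∎

*Proof of Theorem 12.* The upper bounds follow from symmetrization and Proposition 6. For (a) and (b), take $m=0$ and $F=S$. For (c), apply it directly. For (d), Lemma 4(a) places a similar copy of $S$ in a bounded part of a tangent $\mathbb R^m\times F$. For integer $\beta$, the lower bounds are Proposition 9.

It remains to prove the lower bound in (b) for $\beta\notin\mathbb N$. Let $j$ range over the integers with $j\ge j_0$ and $2^{jd}\le n$, where $j_0$ is a large constant. For each $j$, choose $\asymp2^{jd}$ disjoint balls $R=B(z,2^{-j})$ centred on $S$. Put $\chi_R=\chi(2^j(\cdot-z))$, where $\chi\in C_c^\infty(B(0,1))$ takes values in $[0,1]$ and equals one on $B(0,1/2)$.

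For any choice of signs, the function $f=\sum_j2^{-j\beta}\sum_Rs_R\chi_R$ lies in $C\mathcal F_\beta$. Indeed, with $s=\lfloor\beta\rfloor$, its derivatives up to order $s$ are bounded, and
$$|\nabla^sf(z)-\nabla^sf(z')|\le C\sum_j2^{-j(\beta-s)}\min\{1,2^j|z-z'|\}\le C|z-z'|^{\beta-s}.$$

Let $Y_R=\sqrt n\int\chi_R\,d(P_n-\mathbb P)$ and $v_R=\mathbb EY_R^2$. The function $\chi_R$ takes each of the values $0$ and $1$ with probability at least $c2^{-jd}$. So $v_R\ge c2^{-jd}\ge c/n$, and
$$\mathbb EY_R^4\le3v_R^2+v_R/n\le Cv_R^2.$$
Hölder's inequality gives $\mathbb E|Y_R|\ge c2^{-jd/2}$. Choosing $s_R=\operatorname{sign}Y_R$, we obtain
$$\mathcal E_n\ge c\sum_j2^{-j\beta}\,2^{jd}\,2^{-jd/2}\ge c\log n.\qquad∎$$

## E Miscellany

*Proof of Theorem 13.* The estimator $P_n$ gives the upper bound. For the lower bound we use a standard subsampling argument. Let $\mathbb P_0$ be the normalization of $\mu_S$. Draw $Y_1,\dots,Y_{2n}$ independently from $\mathbb P_0$, and let the unknown distribution be $\mathbb Q=\frac1{2n}\sum_i\delta_{Y_i}$.

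Generate $n$ samples from $\mathbb Q$ by drawing $n$ uniform indices. At least $n$ indices are unused; let $U$ be the first $n$ of them. Conditionally on the drawn indices and on $(Y_i)_{i\notin U}$, any estimator $\widehat\mu$ is independent of $(Y_i)_{i\in U}$.

Let $\mathbb Q'$ be obtained from $\mathbb Q$ by resampling $(Y_i)_{i\in U}$ from $\mathbb P_0$. Let $P_n,P_n'$ be independent empirical measures of $\mathbb P_0$. The triangle inequality and Jensen's inequality give
$$2\,\mathbb E\,d_\beta(\widehat\mu,\mathbb Q)\ge\mathbb E\,d_\beta(\mathbb Q,\mathbb Q')=\tfrac12\,\mathbb E\,d_\beta(P_n,P_n')\ge\tfrac12\,\mathbb E\,d_\beta(P_n,\mathbb P_0).$$
The worst-case risk is at least the average risk over $\mathbb Q$. The lower bounds in Theorems 10 and 12 complete the proof. ∎
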